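\documentclass{article}
\usepackage{times}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RR}[1]{\mathbb{R}^{#1}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Cas}{\mathcal{W}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{thm}{Theorem}

\title{On the Optimality of a Random Layer among Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether a deep network that is chosen without seeing the data can embed it better than one layer with random Gaussian weights. For symmetric convex data sets we prove that it cannot. Whatever reconstruction error a continuous network attains with $m$ features, a single Gaussian layer attains it, up to a constant factor, with $O(m)$ neurons. For separating two opposite convex classes, a linear Gaussian layer is exactly optimal. We also bound the gain from training on samples and from screening many random networks. The proofs rest on a new inequality in integral geometry: a randomly rotated convex cone meets an arbitrary closed subset of the sphere at least as often as a random half-subspace of a matching random dimension. It extends the conic kinematic formula to non-convex sets, and Gromov's waist theorem for odd maps from caps to spherically convex sets.
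\end{abstract}

\section{Introduction}

Deep neural networks (DNN) with random weights are the starting point of training, and they often provide useful features by themselves \citep{Pinto09,Saxe11}. Building on \citet{Plan14}, \citet{Giryes14} explain this through the Gaussian mean width of the data: a random layer whose size is of the order of the squared mean width retains enough information to reconstruct its input. This is a sufficient condition for one architecture. In this work we prove a converse for all continuous architectures at once. For every symmetric convex data model, a localized mean width determines how many features are needed by any network that has not been fitted to the data, regardless of its depth, hidden widths, weights and activation functions.

To express that the network has not been fitted, we let the data set be $UK$, where the shape $K$ is known and $U$ is an unknown, uniformly distributed orthogonal matrix. The reconstruction procedure may know $U$. There are three reasons to study this model. First, nonlinear features can be far more efficient than linear ones when $U$ is known, so one could hope that depth is useful even when it is not. Second, a Gaussian first layer randomizes the orientation, so for such networks our bounds hold for each fixed data set. Third, the model lets us measure what is gained by training.

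The linear theory is well developed. Random sections of convex bodies are governed by the mean width (see \citealp{Gordon88}, and \citealp{Hinrichs21,Guedon26} for recent results). The conic kinematic formula yields sharp thresholds for recovery and classification \citep{Amelunxen14,Bandeira14}. \citet{Matzberger26} study optimal recovery from Gaussian ReLU networks whose first layer is compressive, in which case the kernel of the first matrix provides a lower bound.

For general continuous features, the classical lower bound applies the Borsuk--Ulam theorem to a Euclidean ball inscribed in a section of $K$ \citep{DeVore89}. It does not distinguish a known orientation from an unknown one, and it can be smaller than the mean width bound by an unbounded factor. The bounds of \citet{Larsen17} and \citet{Dirksen20} apply to nonlinear maps that preserve distances on worst-case finite sets. Ours hold for each individual shape, and they produce distant inputs with identical features.

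On the geometric side, the waist theorem of \citet{Gromov03} states, for odd maps, that the zero set meets a random spherical cap at least as often as an equator of the corresponding codimension does. \citet{Akopyan16} obtain the Hausdorff measure version for odd maps by combining the Borsuk--Ulam theorem with Crofton's formula, and \citet{Klartag18} proves a Gaussian waist inequality for holomorphic maps by a stochastic method. We follow the Borsuk--Ulam--Crofton scheme, with Crofton's formula replaced by Theorem~\ref{thm:kin}. That theorem is our main result.

\section{Recovery from a Single Layer}
\label{sec:layer}

Throughout, $g$ is a standard Gaussian vector, $M$ is an $m\times n$ matrix with i.i.d.\ standard Gaussian entries, and $U$ is Haar distributed on $O(n)$. The mean width of a compact set $T\subset\RR{n}$ is
\[
w(T):=\EE\max_{x\in T}\ip{g}{x},\qquad w(\emptyset):=0 .
\]
This is half of the quantity $\omega(T)$ in \citet{Giryes14}. We use two inequalities of \citet{Gordon85,Gordon88}. For nonempty compact $T$,
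\begin{align}
\EE\min_{\norm{y}=1}\max_{x\in T}\ip{y}{Mx}&\ge w(T)-\sqrt m &&\text{if $T$ lies in the unit ball},\label{eq:g1}\\
\EE\min_{x\in T}\norm{Mx}&>\sqrt m-1-w(T) &&\text{if } T\subset\Sph.\label{eq:g2}
\end{align}
Both random variables are $1$-Lipschitz functions of $M$. By Gaussian concentration, each falls below its mean by $s$ or more with probability at most $e^{-s^2/2}$.

A \emph{data set} is a nonempty compact convex set $K\subset\RR{n}$ with $K=-K$. Its mean width at scale $r>0$ is
\[
w_r(K):=w(T_r),\qquad T_r:=\{u\in\Sph: ru\in K\}.
\]
The reconstruction error of a feature map $F:\RR{n}\to\RR{m}$ is
\[
e(F,K):=\inf_{\mathcal A}\,\sup_{x\in K}\norm{x-\mathcal A(F(x))},
\]
where $\mathcal A$ ranges over all maps. It is at most the largest diameter of a fiber of $F$ in $K$. It is at least $\norm{x}$ whenever $x\in K$ and $F(x)=F(-x)$.

The following theorem is the benchmark against which other networks will be compared. Its first part is Gordon's escape theorem. Its second part is a localized form of the recovery bounds of \citet{Giryes14} and \citet{Matzberger26}, and follows by standard arguments.

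\begin{thm}
\label{thm:layer}
Let $K$ be a data set, let $r,s>0$, and let $f(t)=\max(0,t)$ act elementwise.
\begin{enumerate}
\item If $\sqrt m\ge w_r(K)+1+s$, then with probability at least $1-e^{-s^2/2}$ the kernel of $M$ misses $T_r$ and $e(M,K)\le 2r$.
\item If $\sqrt m\ge 400\,w_r(K)$, then $e(f\circ M,K)\le 2r$ with probability at least $1-e^{-m/200}$.
\end{enumerate}
\end{thm}

{\it Proof:} Suppose that $x,y\in K$ and $\norm{x-y}\ge2r$. Since $(x-y)/2\in K$, the direction $z$ of $x-y$ lies in $T_r$. We may therefore assume $T_r\neq\emptyset$, and the first part follows from \eqref{eq:g2}.

For the second part let $h(t)=\min(1,f(10t))$, whose standard Gaussian mean $\mu$ exceeds $0.46$. Symmetrization and the contraction principle \citep{Ledoux91} give
\[
\EE\max_{u\in T_r}\Big(\mu-\frac1m\sum_{i}h((Mu)_i)\Big)\le\frac{20\,w_r(K)}{\sqrt m}\le0.05 .
\]
By the bounded differences inequality, the maximum is at most $0.1$ with probability at least $1-e^{-m/200}$. On this event, $Mu$ has more than $m/3$ positive entries for every $u\in T_r$. Applied to $z$ and $-z$, this shows that $Mz$ has fewer than $m/3$ zero entries. One of the two points, say $x$, has norm at least $r$, so $Mx$ has more than $m/3$ positive entries. If $f(Mx)=f(My)$, then $Mz$ vanishes on all of these, a contradiction. \hfill $\Box$

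\section{A Kinematic Inequality for Non-Convex Sets}
\label{sec:kin}

For a linear layer, the inputs that are confused with their negatives form a subspace. For a DNN they form a closed set with no apparent regularity. We thus need to bound from below the probability that randomly rotated data meet an arbitrary closed set.

We call a nonempty set $Q\subset\Sph$ \emph{spherically convex} if it is the intersection of $\Sph$ with a closed convex cone that contains no line. Let
\[
\gamma_m(Q):=\PP(\ker M\cap Q\ne\emptyset)
\]
be the probability that $Q$ meets a uniformly random subspace of codimension $m$. Thus $\gamma_0(Q)=1$, and $\gamma_m(Q)=0$ for $m\ge n$. For $1\le j\le n$ let
\[
H_j:=\{x\in\Sph:\ x_j\ge0,\ x_{j+1}=\dots=x_n=0\}
\]
be a closed half of the unit sphere of $\RR{j}$.

\begin{thm}
\label{thm:kin}
Let $n\ge2$. For every spherically convex $Q$ and every closed set $Z\subset\Sph$,
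\begin{equation}
\label{eq:kin}
\PP(UQ\cap Z\ne\emptyset)\ \ge\ \sum_{j=1}^n\big(\gamma_{j-1}(Q)-\gamma_j(Q)\big)\,\PP(UH_j\cap Z\ne\emptyset).
\end{equation}
\end{thm}

If $Z$ is an equator of codimension $m$, both sides equal $\gamma_m(Q)$. Equality also holds for every spherically convex $Z$, where it is a form of the kinematic formula \citep[Section~6.5]{Schneider08}. We do not use that formula.

The idea of the proof is to deform the cone over $Q$ by a Brownian motion on the group $GL(n)$ of invertible matrices. Convexity makes the probability of meeting $Z$ decrease on average, and in the limit the cone flattens to a half-subspace. We differentiate a soft maximum, as in the proof of the Sudakov--Fernique inequality by \citet{Chatterjee05}. The growth rates in Step~4 are classical \citep{Norris86}. The deformation is also suggested by the fact that Gaussian linear maps preserve the numbers $\gamma_j$ on average \citep{Gotze19}.

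\medskip
{\it Proof:} We may assume that $Z\ne\emptyset$ and, after a rotation, that $Q\subset\{x_n>0\}$. Fix $\epsilon>0$ and let $Z_\epsilon$ be the closed $\epsilon$-neighborhood of $Z$ in $\Sph$.

\medskip\noindent
{\bf Step 1: a smooth indicator of the cone.} For $x_n>0$ write $\bar x=(x_1,\dots,x_{n-1})/x_n$. The set $\bar Q=\{\bar x:x\in Q\}$ is compact and convex. Let $\bar Q_\epsilon$ be its closed $\epsilon$-neighborhood, and let $C_\epsilon=\{x:x_n>0,\ \bar x\in\bar Q_\epsilon\}$.

Let $q$ be the convolution of $\epsilon^{-1}\operatorname{dist}(\cdot,\bar Q_{2\epsilon})$ with a smooth probability density supported in the ball of radius $\epsilon$. Then $q$ is smooth and convex, $q=0$ on $\bar Q_\epsilon$, and $q\ge1$ outside $\bar Q_{4\epsilon}$. Take a smooth unimodal probability density $b$ supported in $[0,1]$, and set
\[
p(x)=\int_{q(\bar x)}^\infty b(s)\,ds\quad\text{if }x_n>0,\qquad p(x)=0\quad\text{otherwise}.
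\]
The function $p$ is smooth on $\RR{n}\setminus\{0\}$ and constant on rays, and $\mathbf 1_{C_\epsilon}\le p\le\mathbf 1_{C_{4\epsilon}}$. We claim that there is a finite $\Lambda$ such that, for all nonzero $x,y$,
\begin{equation}
\label{eq:gamma}
\Gamma(x,y):=\ip{\nabla p(x)}{y}\,\ip{\nabla p(y)}{x}\ \ge\ -\Lambda\,|p(x)-p(y)| .
\end{equation}

This is clear if one of the gradients vanishes, so let $x,y\in C_{4\epsilon}$. The derivative of $x\mapsto\bar x$ in the direction $y$ is $(y_n/x_n)(\bar y-\bar x)$. Hence
\[
\Gamma(x,y)=b(q(\bar x))\,b(q(\bar y))\,\alpha\alpha',\qquad
\alpha=\ip{\nabla q(\bar x)}{\bar y-\bar x},\quad
\alpha'=\ip{\nabla q(\bar y)}{\bar x-\bar y}.
\]
By the convexity of $q$, both $\alpha$ and $\alpha'$ are at most $\delta:=|q(\bar x)-q(\bar y)|$. By compactness, both are bounded in absolute value by a constant $\Lambda_0$. If their product is negative, one of them lies in $(0,\delta]$, so in all cases $\alpha\alpha'\ge-\Lambda_0\delta$. Since $b$ is unimodal,
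\[
|p(x)-p(y)|\ge\delta\,\min\{b(q(\bar x)),b(q(\bar y))\}.
\]
This proves \eqref{eq:gamma} with $\Lambda=\Lambda_0\max b$.

\medskip\noindent
{\bf Step 2: two differential operators.} Let $E_{ij}=e_ie_j^T$. For a smooth function $\phi$ on the open set $GL(n)\subset\RR{n\times n}$, with ordinary Hessian $D^2\phi$, define
\[
\Lap\phi(A)=\sum_{i,j}D^2\phi(A)[AE_{ij},AE_{ij}],\qquad
\Cas\phi(A)=\sum_{i,j}D^2\phi(A)[AE_{ij},AE_{ji}].
\]
The operator $\Cas$ is essentially the Casimir operator. The tensor $\sum_{i,j}E_{ij}\otimes E_{ji}$ is unchanged when both factors are conjugated by the same orthogonal matrix $O$. Therefore $\Cas$ commutes with the substitution $A\mapsto AO$.

If $\phi(cAO)=\phi(A)$ for all $c>0$ and $O\in O(n)$, then
\begin{equation}
\label{eq:same}
\Lap\phi=\Cas\phi .
\end{equation}
Indeed, let $\Omega_{ij}=E_{ij}-E_{ji}$, so that $\sum_{i,j}\Omega_{ij}^2=-2(n-1)I$. The function $s\mapsto\phi(Ae^{s\Omega_{ij}})$ is constant. Differentiating it twice gives
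\[
2(\Lap-\Cas)\phi(A)=\sum_{i,j}D^2\phi(A)[A\Omega_{ij},A\Omega_{ij}]
=-\sum_{i,j}D\phi(A)[A\Omega_{ij}^2]=2(n-1)D\phi(A)[A],
\]
and the last expression vanishes by scale invariance.

\medskip\noindent
{\bf Step 3: the deformation decreases the hitting probability.} For $z\in\Sph$ let $p_z(A)=p(Az)$. We have $Dp_z(A)[AE_{ij}]=\ip{\nabla p(Az)}{Ae_i}z_j$, and so
\[
\sum_{i,j}Dp_z(A)[AE_{ij}]\;Dp_{z'}(A)[AE_{ji}]=\Gamma(Az,Az').
\]
Because $p$ is constant on rays, $\Gamma(Az,Az)=0$ and $\Cas p_z(A)=D^2p(Az)[Az,Az]=0$.

Let $X\subset Z_\epsilon$ be finite and nonempty. For $\beta>0$ put
\[
\Phi_\beta=\frac1\beta\log\sum_{z\in X}e^{\beta p_z},\qquad \pi_z=e^{\beta(p_z-\Phi_\beta)} .
\]
Then
\[
D^2\Phi_\beta=\sum_z\pi_zD^2p_z+\beta\sum_z\pi_z\,Dp_z\otimes Dp_z-\beta\sum_{z,z'}\pi_z\pi_{z'}\,Dp_z\otimes Dp_{z'} .
\]
The first two sums contribute nothing to $\Cas\Phi_\beta$. Using \eqref{eq:gamma} and $\pi_z\pi_{z'}\le e^{-\beta|p_z-p_{z'}|}$, we obtain
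\begin{equation}
\label{eq:super}
\Cas\Phi_\beta(A)=-\beta\sum_{z,z'}\pi_z\pi_{z'}\Gamma(Az,Az')
\le\Lambda\sum_{z,z'}\beta|p_z-p_{z'}|\,e^{-\beta|p_z-p_{z'}|}=:R_\beta(A).
\end{equation}
Note that $0\le R_\beta\le\Lambda|X|^2$, and that $R_\beta(A)\to0$ for every $A$ as $\beta\to\infty$.

The average $\phi_\beta(A)=\EE\,\Phi_\beta(AU)$ is smooth and bounded, and it has the invariances required for \eqref{eq:same}. By Step~2 and \eqref{eq:super},
\[
\Lap\phi_\beta(A)=\Cas\phi_\beta(A)=\EE\,(\Cas\Phi_\beta)(AU)\le\EE R_\beta(AU).
\]

Let $B_t$ be an $n\times n$ matrix of independent standard Brownian motions, independent of $U$. Let $A_t$ solve the linear It\^o equation
\[
dA_t=A_t\,dB_t,\qquad A_0=I.
\]
As a matrix stochastic exponential, $A_t$ stays in $GL(n)$. Its generator is $\frac12\Lap$. Apply It\^o's formula up to the exit times from an exhausting sequence of compact subsets of $GL(n)$, and then use bounded convergence. This gives
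\[
\EE\,\Phi_\beta(A_tU)\le\EE\,\Phi_\beta(U)+\frac12\int_0^t\EE R_\beta(A_sU)\,ds .
\]
As $\beta\to\infty$, the integral tends to zero by dominated convergence, and $\Phi_\beta\to\max_{z\in X}p_z$ uniformly. Next let $X$ increase to a countable dense subset of $Z_\epsilon$. We get
\[
\EE\max_{z\in Z_\epsilon}p(A_tUz)\le\EE\max_{z\in Z_\epsilon}p(Uz).
\]
In particular, for all $t\ge0$,
\begin{equation}
\label{eq:mono}
\PP(A_tUZ_\epsilon\cap C_\epsilon\ne\emptyset)\le\PP(UZ_\epsilon\cap C_{4\epsilon}\ne\emptyset).
\end{equation}

\medskip\noindent
{\bf Step 4: the singular values separate.} Let $Y_t$ consist of $k$ fixed rows of $A_t$, so that $dY_t=Y_t\,dB_t$. Put $v(Y)=\frac12\log\det(YY^T)$, and let $\Pi$ be the orthogonal projection onto the row space of $Y$. For a small matrix $S$,
\[
v(Y+YS)-v(Y)=\tr(\Pi S)+\tfrac12\norm{\Pi S}_F^2-\tfrac14\norm{\Pi(S+S^T)\Pi}_F^2+O(\norm{S}^3).
\]
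It\^o's formula therefore yields
\[
dv(Y_t)=\tr(\Pi_t\,dB_t)+\tfrac12k(n-k-1)\,dt .
\]
The martingale part has quadratic variation $kt$, so $v(Y_t)/t\to k(n-k-1)/2$ almost surely.

By the Cauchy--Binet formula, the maximum of $v(Y_t)$ over all choices of $k$ rows differs by a bounded amount from the logarithm of the product of the $k$ largest singular values of $A_t$. Hence the $k$-th largest singular value has exponential rate $(n-2k)/2$. Listing the singular values in \emph{increasing} order as $\sigma_1(t),\dots,\sigma_n(t)$, we conclude that
\begin{equation}
\label{eq:gap}
\sigma_{i+1}(t)/\sigma_i(t)\to\infty\quad\text{almost surely, for }1\le i<n.
\end{equation}

\medskip\noindent
{\bf Step 5: the limit.} For $O\in O(n)$, the process $OA_tO^T$ has the law of $A_t$. So the law of $A_tU$ is invariant under orthogonal multiplication on either side. It is therefore the law of $V^T\Sigma_tW$, where $\Sigma_t=\operatorname{diag}(\sigma_i(t))$ and $V,W$ are Haar matrices, independent of each other and of $(\Sigma_t)_{t\ge0}$. The left side of \eqref{eq:mono} is thus the probability of the event
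\[
\mathcal E_t=\{WZ_\epsilon\cap\Sigma_t^{-1}VC_\epsilon\ne\emptyset\}.
\]

Let $J$ be the least $j$ such that $VQ$ has no point with $x_1=\dots=x_j=0$. Then $1\le J\le n$ and $\PP(J>j)=\gamma_j(Q)$. Choose $x\in VQ$ with $x_1=\dots=x_{J-1}=0$. Necessarily $x_J\ne0$. By convexity, the sign $\tau$ of $x_J$ does not depend on the choice of $x$, so it is a function of $V$. Note that $x$ is an interior point of $VC_\epsilon$.

Suppose that $WZ$ meets $\tau H_J$. Then $WZ_\epsilon$ contains a neighborhood in $\Sph$ of some $z\in\tau H_J$ with $\tau z_J>0$. Define
\[
c_t=\frac{x_J}{\sigma_Jz_J}>0,\qquad
x(t)=x+c_t\,(\sigma_1z_1,\dots,\sigma_{J-1}z_{J-1},0,\dots,0).
\]
By \eqref{eq:gap} we have $x(t)\to x$, so $x(t)\in VC_\epsilon$ for large $t$. Again by \eqref{eq:gap},
\[
c_t^{-1}\Sigma_t^{-1}x(t)=\Big(z_1,\dots,z_J,\ \frac{\sigma_J}{\sigma_{J+1}}\frac{z_Jx_{J+1}}{x_J},\dots,\frac{\sigma_J}{\sigma_n}\frac{z_Jx_n}{x_J}\Big)\longrightarrow z .
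\]
Since $\Sigma_t^{-1}VC_\epsilon$ is a cone, normalizing this vector shows that $\mathcal E_t$ holds for all large $t$. Fatou's lemma and \eqref{eq:mono} now give
\[
\PP(WZ\cap\tau H_J\ne\emptyset)\le\liminf_{t\to\infty}\PP(\mathcal E_t)\le\PP(UZ_\epsilon\cap C_{4\epsilon}\ne\emptyset).
\]
As $W$ is independent of $(J,\tau)$, the left side equals the right side of \eqref{eq:kin}. When $\epsilon\downarrow0$, compactness shows that the right side decreases to $\PP(UZ\cap Q\ne\emptyset)=\PP(UQ\cap Z\ne\emptyset)$. \hfill $\Box$

\section{Recovery from the Entire Network}
\label{sec:net}

We now regard a network as an arbitrary continuous map $F$ into $\RR{m}$. It may contain biases, pooling, attention and hidden layers of any size. In a feedforward network, $F$ may be taken to end at the narrowest layer.

The results are stated for a fixed $F$, and they extend by conditioning to a random $F$ that is independent of $U$. If the first weight matrix is Gaussian and independent of the other parameters, then $F\circ U$ has the law of $F$. In that case the bounds hold for the unrotated data, with the probability taken over the weights.

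\begin{thm}
\label{thm:exact}
Let $Q$ be spherically convex and let $F:\Sph\to\RR{m}$ be continuous. Then
\begin{equation}
\label{eq:exact}
\PP\big(F(x)=F(-x)\text{ for some }x\in UQ\big)\ \ge\ \gamma_m(Q),
\end{equation}
with equality for every linear map of full rank. If $w(Q)\ge\sqrt m+s$ with $s>0$, then $\gamma_m(Q)\ge1-e^{-s^2/2}$.
\end{thm}

{\it Proof:} The equality case is the definition of $\gamma_m$. For \eqref{eq:exact} we may assume $m<n$. The set $Z=\{x:F(x)=F(-x)\}$ is closed and symmetric. By the Borsuk--Ulam theorem it meets every great sphere of dimension at least $m$. By symmetry it then meets every rotation of $H_j$ with $j\ge m+1$. The corresponding terms of \eqref{eq:kin} add up to $\gamma_m(Q)$.

For the last statement, $\ker M$ meets $Q$ if and only if $0\in M\conv Q$. By separation, this is equivalent to $\min_{\norm{y}=1}\max_{x\in Q}\ip{y}{Mx}\ge0$. Now apply \eqref{eq:g1} and concentration. \hfill $\Box$

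\medskip
When $Q$ is a cap and $F$ is odd, \eqref{eq:exact} is the waist theorem for odd maps, with its sharp constant. For general $Q$ it gives two exact optimality statements.

The first concerns the two classes $UQ$ and $-UQ$. A linear Gaussian layer keeps them linearly separable with probability $1-\gamma_m(Q)$. By \eqref{eq:exact}, no network with $m$ features keeps them even disjoint with a higher probability. Together with \eqref{eq:g2}, this places the threshold for all networks at $\sqrt m=w(Q)+O(1)$.

The second concerns regression with a positively homogeneous $F$, such as a ReLU network without biases. Let $K$ be a data set and let the point $Ux$ carry the label $\ip{\theta}{x}$. Write
\[
e_\theta(F)=\inf_{\mathcal A}\sup_{x\in K}|\ip{\theta}{x}-\mathcal A(F(x))| .
\]
Then, for every $\delta>0$,
\[
\PP\big(e_\theta(F\circ U)\ge\delta\big)\ \ge\ \PP\big(e_\theta(M)\ge\delta\big).
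\]
To see this, note that $e_\theta$ is half of the largest oscillation of the label on a fiber. In particular, $e_\theta(M)=\max\{\ip{\theta}{x}:x\in K\cap\ker M\}$. Let $Q$ be the set of directions of $K\cap\{\ip{\theta}{\cdot}\ge\delta\}$, which we may assume to be nonempty. The right side equals $\gamma_m(Q)$. By homogeneity, the event in \eqref{eq:exact} yields two inputs with equal features whose labels differ by at least $2\delta$.

\medskip
We turn to the reconstruction of the whole input. The next result is the converse of Theorem~\ref{thm:layer}.

\begin{thm}
\label{thm:rec}
Let $K$ be a data set, let $F:\RR{n}\to\RR{m}$ be continuous, and let $r,s>0$. Put $w=w_r(K)$ and $a=\sqrt m+s$, and suppose that $a<w-1$. Then with probability at least $1-2e^{-s^2/2}$,
\begin{equation}
\label{eq:rec}
e(F,UK)\ \ge\ r\,\frac{w-1-a}{w-1+a}.
\end{equation}
\end{thm}

{\it Proof:} Fix $u\in T_r$, let $P=I-uu^T$, and let $S=P\conv T_r$. The set $S$ lies in the unit ball, and $w(S)\ge w-\EE|\ip{g}{u}|\ge w-1$. Since $T_r$ is symmetric and $Pv=v-\ip{v}{u}u$, we also have $S\subset2\conv T_r$.

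Put $\lambda=a/(w-1-a)$, and let $Q$ be the set of directions of $u+\lambda S$. It is spherically convex, because $u+\lambda S$ is a compact convex subset of the hyperplane $\ip{u}{\cdot}=1$. Each point of $u+\lambda S$ has norm at least one and lies in $(1+2\lambda)K/r$. Hence $\rho Q\subset K$ for $\rho=r/(1+2\lambda)$, and this $\rho$ is the right side of \eqref{eq:rec}.

By \eqref{eq:g1} and concentration, with probability at least $1-e^{-s^2/2}$ the convex set $MS$ contains the centered ball of radius $w-1-a$. Also $\norm{Mu}\le a$ with probability at least $1-e^{-s^2/2}$. When both events occur, $-Mu\in\lambda MS$, and so $\ker M$ meets $Q$. Thus $\gamma_m(Q)\ge1-2e^{-s^2/2}$.

Apply Theorem~\ref{thm:exact} to $x\mapsto F(\rho x)$. With at least this probability there is an $x\in UK$ with $\norm{x}=\rho$ and $F(x)=F(-x)$. \hfill $\Box$

\medskip
Suppose that some network with $m$ features has error less than $\epsilon$ on $UK$ with probability at least $1/2$. Theorem~\ref{thm:rec} with $s=2$ shows that, for every $\kappa>1$,
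\[
w_{\kappa\epsilon}(K)\le\frac{\kappa+1}{\kappa-1}(\sqrt m+2)+1 .
\]
Take $\kappa=2$ and apply Theorem~\ref{thm:layer}. \emph{A single Gaussian ReLU layer with $O(m)$ neurons then has error at most $4\epsilon$}, with probability at least $1-e^{-m}$. Taking $\kappa$ large shows that, for fixed $\eta\in(0,1)$ and large $m$, a linear Gaussian layer with $(1+\eta)m$ neurons has error $O(\epsilon/\eta)$ with high probability.

\section{How Much Training Is Needed to Improve on a Random Layer}
\label{sec:train}

\citet{Giryes14} estimate the number of samples that suffice when a network is trained by screening, that is, by picking the best of many random networks. We give a lower bound that allows both screening and any other training algorithm.

Fix points $x_1,\dots,x_\ell\in K$, with arbitrary labels that do not depend on $U$. The algorithm knows $K$ and these points, and it receives the samples $Ux_1,\dots,Ux_\ell$. As a measurable function of the samples and of its own random seed, it outputs $N$ continuous maps $F_1,\dots,F_N:\RR{n}\to\RR{m}$. The best of them is then selected with full knowledge of $U$. Points $x_i$ that are drawn at random, independently of $U$, are covered by conditioning.

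\begin{thm}
\label{thm:train}
Let $K$ be a data set, and suppose that $\min_ie(F_i,UK)<\epsilon$ with probability at least $1/2$. Then $K'=K\cap\{x_1,\dots,x_\ell\}^\perp$ satisfies
\begin{equation}
\label{eq:train}
w_{2\epsilon}(K')\le3\sqrt m+3\sqrt{2\log(5N)}+1 .
\end{equation}
Consequently, the linear layer whose rows are the $\ell$ samples and $O(m+\log N)$ independent Gaussian vectors has error at most $4\epsilon$ on $UK$, with probability at least $1-e^{-m}$. The implied constant is absolute.
\end{thm}

{\it Proof:} Condition on the samples and on the seed. The maps $F_i$ are then fixed, and $UK'$ is a uniformly rotated copy of $K'$ inside the orthogonal complement of the samples. Let $s=\sqrt{2\log(5N)}$ and $r=2\epsilon$, and apply Theorem~\ref{thm:rec} in this subspace. If \eqref{eq:train} fails, then $w-1\ge3a$. For each $i$ we then have $e(F_i,UK)\ge e(F_i,UK')\ge\epsilon$, except with probability $2/(5N)$. By the union bound, this contradicts the assumption.

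For the second statement, consider two points of $UK$ with the same image under the layer. Half of their difference lies in $UK'$ and in the kernel of the Gaussian rows. By \eqref{eq:train} and the first part of Theorem~\ref{thm:layer} with $s=\sqrt{2m}$, every such vector has norm less than $2\epsilon$, with probability at least $1-e^{-m}$. \hfill $\Box$

\medskip
Up to constants, then, a training sample is worth no more than one neuron that stores it, and screening $N$ networks is worth no more than $\log N$ random neurons. The proof also shows that $K$ has a section of codimension $\ell+O(m+\log N)$ and radius at most $2\epsilon$. Lower bounds for Gelfand widths, which concern linear measurements, therefore apply to trained networks.

We illustrate this with the unit $\ell_1$-ball, the usual model of compressible signals. Here $c>0$ denotes absolute constants. By \citet{Garnaev84}, each section of this ball of codimension $k<n$ has radius at least $c\min\{1,\sqrt{\log(en/k)/k}\}$. So for $n^{-1/4}\le\epsilon\le c$, reaching error $\epsilon$ in an unknown basis requires
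\[
m+\ell+\log N\ \ge\ c\,\epsilon^{-2}\log n .
\]
In a known basis the factor $\log n$ disappears (compare \citealp{Stesin75}). The ReLU map $x\mapsto f(x-\epsilon^2)-f(-x-\epsilon^2)$, applied elementwise, moves each point of the ball by at most $\epsilon$ and leaves at most $\epsilon^{-2}$ nonzero entries. Its output is determined by $2\lceil\epsilon^{-2}\rceil$ generic linear features, for every $n$.

The gap can be polynomial in $n$. Let $K$ be the ellipsoid with semi-axes $j^{-\alpha}$, where $0<\alpha<1/2$. It contains $(e_1+n^{-\alpha}v)/2$ for every unit vector $v\perp e_1$, so $w_{1/2}(K)\ge c\,n^{1/2-\alpha}$. By Theorem~\ref{thm:rec}, every untrained network with $o(n^{1-2\alpha})$ features has error at least $1/4$ with probability tending to one. \citet{Hinrichs21} found this behavior for linear Gaussian measurements. In contrast, $\ell$ samples along the longest axes, stored as neurons, give error at most $(\ell+1)^{-\alpha}$.

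\section{Discussion and Conclusion}

We have proved that, for symmetric convex data of unknown orientation, the localized Gaussian mean width determines how many features any continuous network needs. A single random layer meets this bound. Hence any gain from depth and nonlinearity in the number of features, beyond constant factors, requires information about the data, and Theorem~\ref{thm:train} bounds the gain that samples and screening can supply.

Continuity and convexity are both needed. With discontinuous adaptive choices, $O(\log n)$ real measurements recover every vector to any precision \citep{Krieg24}. For convexity, take an odd continuous function on $\mathbb S^2$ whose zero set contains no great circle, and let $Q$ be the complement of a small open neighborhood of that set. Then $Q$ meets every great circle, while $UQ$ misses the zero set for $U$ near the identity, so \eqref{eq:exact} fails.

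Theorem~\ref{thm:kin} involves no symmetry. Its applications do, since the Borsuk--Ulam theorem produces antipodal pairs. We leave open whether Theorem~\ref{thm:rec} has an analogue for non-symmetric convex sets, with the mean width of $K-K$ in place of that of $K$.

\end{document}
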